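# Learning the common manifold from two fragmented graphs: a sharp threshold for alternating diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating diffusion extracts the manifold shared by two sensors from one neighborhood graph per sensor. We determine how sparse these graphs may be. Under the common manifold model with nuisance variables, and for graphs of bounded mean degree, the answer is governed by a product $\beta$ of two mean cluster sizes. If $\beta>1$, the leading singular vectors on the giant component converge almost surely to eigenfunctions of an elliptic operator on the common manifold. If $\beta\le1$ and the model is homogeneous, no method can recover the common variable from the two graphs. Neither graph needs to percolate. One nearest neighbor per sensor suffices, although each graph alone is then asymptotically uninformative.

## 1. Introduction

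A main reason for recording a system with several sensors is the hope that together they reveal what none reveals alone. Each sensor mixes the state of interest with variables of its own, and these nuisance variables spread the samples over a space of higher dimension. It is therefore natural to ask how little neighborhood information each sensor may contribute before the shared state is lost.

Methods for extracting shared information range from canonical correlation analysis [1] to alternating diffusion (AD), introduced by Lederman and Talmon [2]. Talmon and Wu [3] proposed the common manifold model. They showed that averaging out the nuisance turns the population AD operator into a diffusion on the common manifold, and they based their algorithm on the singular value decomposition (SVD). Later work treats landmarks [4] and high-dimensional noise [5, 6]. These analyses rely on kernels that average over many samples. In the reconstruction of shared dynamics, Sauer [7] merged the recurrences of several sensors, and Gilpin [8] reported a percolation transition in the merged graph.

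For one sensor, much is known about sparse graphs. The standard spectral convergence theorems need degrees that grow at least logarithmically [9, 10]. Armstrong and Venkatraman [11] reached bounded degree on Euclidean domains, and Dubin, Gorski and Michelen [12] recovered the geometry of a manifold from a giant component. Both require the graph to percolate. The nearest neighbor graph, for instance, never does [13].

We show that two sensors can pass this barrier, and that the nuisance variables are the reason. Samples that are neighbors in one sensor have unrelated nuisance values in the other. Each alternation therefore enters a new cluster, while the common variable hardly moves.

Our contributions are as follows. (i) We identify the exact threshold for AD on graphs of bounded mean degree. (ii) Throughout the supercritical range, we prove that the nuisance is removed and that the leading singular values and vectors converge. The two metrics, the nuisance dimensions and the sampling densities may all differ. (iii) In the homogeneous model, we prove that at and below the threshold every method based on the two graphs fails. We know of no earlier spectral consistency theorem in which none of the observed neighborhood graphs percolates.

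Several ideas are borrowed. The threshold has the form familiar from bipartite random graphs [14]. We use sprinkling [15], the deduction of expansion from bounds on finite clusters [16], local weak convergence [17], and two-scale convergence [18]. The picture of a giant component as a decorated expander comes from [19].

Section 2 sets up the model and Section 3 states the results. Section 4 applies them to nearest neighbor graphs, and Section 5 concludes. The proofs of the results in Section 3 are in the Appendix.

## 2. Common manifold model and sparse alternating diffusion

### 2.1. Common manifold model

**Geometric model.** We use the model of [3] with manifold-valued nuisance. Let $\mathcal M$ be a closed connected smooth manifold of dimension $d\ge1$, with smooth metrics $g_1,g_2$. Let $\mathcal N_i$, $i=1,2$, be closed Riemannian manifolds of dimensions $q_i\ge1$. Sensor $i$ measures the distance $d_i$ of the Riemannian product
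$$\mathcal S_i=(\mathcal M,g_i)\times\mathcal N_i,\qquad D_i=\dim\mathcal S_i=d+q_i .$$
Fix a smooth embedding of $\mathcal M$ in a Euclidean space. Balls $B(x,s)$, gradients and volume on $\mathcal M$ refer to the induced metric.

**Statistical model.** We draw $n$ independent samples $v=(x_v,y^1_v,y^2_v)$ from
$$\nu=p(x)\,dx\;f_1(y^1|x)\,dy^1\;f_2(y^2|x)\,dy^2,$$
where $p,f_1,f_2$ are continuous positive probability densities. Write $\nu_{\mathcal M}=p\,dx$. The *image* of $v$ in sensor $i$ is $(x_v,y_v^i)$, and $p_i$ denotes its density with respect to the volume of $\mathcal S_i$. The model is *homogeneous* if $g_1=g_2=g$ and $\nu$ is the normalized volume of $(\mathcal M,g)\times\mathcal N_1\times\mathcal N_2$.

### 2.2. Sparse alternating diffusion

Fix $k_i\in\{1,2,\dots,\infty\}$ and $\lambda_i\in(0,\infty)$, independent of $n$. Set
$$r_i=(\lambda_i/n)^{1/D_i},\qquad r=\max(r_1,r_2),\qquad \rho_i=\lim_n r_i/r .$$

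**Definition 2.1 (Sensor graphs).** A sample $v$ *selects* $w\neq v$ in sensor $i$ if $d_i(v,w)\le r_i$ and fewer than $k_i$ samples other than $v$ are strictly closer to $v$ than $w$ is. The graph $G_i$ joins two samples if either selects the other. Put $G=G_1\cup G_2$, and let $\mathcal C(v)$ be the component of $v$ in $G$.

The choice $k_i=\infty$ gives the fixed-radius graph. Finite $k_i$ gives the $k_i$-nearest neighbor graph with long edges discarded.

**Definition 2.2 (AD matrix).** On the edges of $G_i$, let
$$P_i(v,w)=\frac1{1+\max(\deg_i v,\deg_i w)} .$$
The other off-diagonal entries vanish, and the diagonal makes the rows sum to one. The AD matrix is $P=P_2P_1$. Put $Q=P^{\mathsf T}P=P_1P_2^2P_1$.

This symmetric normalization replaces the one-sided normalization of [3]. Bounded degrees do not concentrate, and a stochastic matrix that is not doubly stochastic has a singular value above one.

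The matrix $Q$ is symmetric and stochastic, and $Q(v,w)=0$ beyond graph distance $4$. Since $P_i(v,v)\ge1/(1+\deg_i v)$,
$$Q(v,w)\ge(1+\Delta)^{-4}\quad\text{if $v,w$ are adjacent in $G$ and have degrees at most $\Delta$.}\tag{2.1}$$

### 2.3. The branching number and the effective operator

**Definition 2.3 (Tree of sheets).** Fix $x\in\mathcal M$. To grow a *sheet of type $i$* at a vertex $v$, draw $y\sim f_i(\cdot|x)$. Take a Poisson process of intensity $\lambda_ip_i(x,y)$ in the Euclidean space $(T_x\mathcal M,g_i)\times\mathbb R^{q_i}$, and put $v$ at the origin.

Grow one sheet of each type at a root $o$. At each vertex created in a sheet of type $i$, grow an independent sheet of type $3-i$, and continue indefinitely. In each sheet apply Definition 2.1 with radius $1$, and define $Q$ as above. Denote the law and expectation by $\mathbb P_x$ and $\mathbb E_x$.

The *displacement* $\xi(v,w)$ within a sheet of type $i$ is $\rho_i$ times the $T_x\mathcal M$-component of $w-v$. It extends additively across sheets.

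Let $\mathcal I$ be the event that $\mathcal C(o)$ is infinite, and put $\theta(x)=\mathbb P_x(\mathcal I)$.

**Definition 2.4 (Branching number).** In a single sheet of type $i$ and intensity $\tau$, let $b_i(\tau)\in(0,\infty]$ be the expected number of other vertices in the component of the origin. Set
$$\mu_i(x)=\int_{\mathcal N_i}b_i\big(\lambda_ip_i(x,y)\big)f_i(y|x)\,dy,\qquad \beta(x)=\mu_1(x)\mu_2(x).\tag{2.2}$$

Observed every second generation, each side of $\mathcal C(o)$ is a branching process with offspring mean $\beta(x)$ and a positive probability of no offspring. Hence $\theta(x)>0$ exactly when $\beta(x)>1$.

**Definition 2.5 (Effective operator).** For a covector $a\in T_x^*\mathcal M$, define the quadratic form
$$A_x(a)=\inf_\chi\ \frac12\,\mathbb E_x\Big[1_{\mathcal I}\sum_wQ(o,w)\big(a(\xi(o,w))+\chi(w)-\chi(o)\big)^2\Big].\tag{2.3}$$
Here $\chi(w)$ ranges over bounded measurable functions of the configuration seen from $w$, that is, of the rooted network of Section A.1. Put $\mathcal E(\varphi)=\int A_x(d\varphi)\,d\nu_{\mathcal M}$ for $\varphi\in H^1(\mathcal M)$. The associated operator on $L^2(\theta\nu_{\mathcal M})$ is
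$$\mathcal L=-(\theta p)^{-1}\operatorname{div}(pA\nabla\,\cdot\,).$$

## 3. Analysis of sparse alternating diffusion

Let $\mathcal C_n$ be the union of the components of $G$ with at least $\log^2n$ vertices, and let $\|u\|_n^2=n^{-1}\sum_{v\in\mathcal C_n}u(v)^2$. A function $\varphi$ on $\mathcal M$ is identified with the vector $(\varphi(x_v))_v$.

**Theorem 3.1.** *Suppose $\beta(x)>1$ for every $x\in\mathcal M$. Then $\inf\theta>0$, and $A$ is bounded and uniformly positive definite almost everywhere. Thus $\mathcal L$ has eigenvalues $0=\Lambda_0<\Lambda_1\le\cdots\to\infty$ and continuous eigenfunctions. Almost surely, the following hold.*

*(a) For large $n$, the set $\mathcal C_n$ is a single component, and $|\mathcal C_n|/n\to\int\theta\,d\nu_{\mathcal M}$.*

*(b) There is $C<\infty$ such that, for large $n$, every $u:\mathcal C_n\to\mathbb R$ admits a smooth function $\bar u$ on $\mathcal M$ with*
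$$\|u-\bar u\|_n\le C(\log n)^7\big(\|u\|_n^2-\|Pu\|_n^2\big)^{1/2}.$$

*(c) Let $\sigma_0\ge\sigma_1\ge\cdots$ be the singular values of $P$ restricted to $\mathcal C_n$. Let $u_j^n$ be corresponding right singular vectors, orthonormal for $\|\cdot\|_n$. For every $j$,*
$$\frac{1-\sigma_j^2}{r^2}\longrightarrow\Lambda_j .$$
*Every subsequence has a further subsequence along which $\|u_j^n-\varphi_j\|_n\to0$ for all $j$, where $(\varphi_j)$ is an orthonormal basis with $\mathcal L\varphi_j=\Lambda_j\varphi_j$.*

Parts (b) and (c) put each leading singular vector within $O(r\log^7n)$ of a function of the common variable alone. This is a finite-sample form of the manifold filtering proposed in [3].

The second theorem shows that the threshold is sharp.

**Theorem 3.2.** *(a) Almost surely, only $o(n)$ samples with $\beta(x_v)\le1$ belong to $\mathcal C_n$.*

*(b) Suppose the model is homogeneous and $\beta\le1$. View $G_1,G_2$ as graphs on the labels $1,\dots,n$, and let $x_1,x_2$ be the common coordinates of the first two samples. For every continuous $\phi$ on $\mathcal M\times\mathcal M$,*
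$$\mathbb E[\phi(x_1,x_2)\mid G_1,G_2]\longrightarrow\iint\phi\,d\nu_{\mathcal M}\,d\nu_{\mathcal M}\quad\text{in probability.}\tag{3.1}$$

*(c) In the homogeneous model, for any $\beta$, the limit (3.1) holds with conditioning on $G_i$ alone whenever sheets of type $i$ have only finite components.*

Under (3.1), the graphs give no asymptotic help in estimating the latent distance between two samples.

**Corollary 3.3.** *Assume $\beta>1$ on $\mathcal M$. If $g_1=g_2$ or $q_2>q_1$, then $A_x$ is a scalar multiple of $g_2^{-1}$. In the homogeneous model, $\mathcal L=-\kappa\Delta_g$ for a constant $\kappa>0$, where $\Delta_g$ is the Laplace–Beltrami operator.*

Thus, in the homogeneous model, AD succeeds whenever any method based on the two graphs can.

**Remark.** The proof uses only that $Q$ is determined locally by the graphs, has bounded range in $G$, is symmetric and stochastic, and satisfies (2.1) up to a constant. It also applies to the top eigenvectors of $(P_1P_2+P_2P_1)/2$ and $(P_1+P_2)/2$, with the corresponding $A$.

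## 4. Application to nearest neighbor fusion

Consider the following algorithm, which uses at most $2n$ edges.

1. In each sensor, join every sample to its nearest neighbor, provided their distance is at most $r_i$.
2. Keep the largest component of the union.
3. Return the leading right singular vectors of $P_2P_1$ on that component.

**Corollary 4.1.** *In the homogeneous model, suppose either that*

*(a) $k_1=k_2=1$ and $\lambda_1,\lambda_2$ are sufficiently large constants, or that*

*(b) $k_1=k_2=\infty$ and each graph has limiting mean degree $1$.*

*Then each graph alone is uninformative in the sense of (3.1). On the giant component, the AD singular vectors converge to the eigenfunctions of $\Delta_g$ as in Theorem 3.1(c). In case (a), the retained fraction $\theta$ tends to $1$ as $\lambda_1,\lambda_2\to\infty$.*

*Proof.* (a) After rescaling, a sheet of intensity $\tau$ is the nearest neighbor graph of a unit Poisson process with the edges longer than $\tau^{1/D_i}$ removed. Its components are finite [13]. Without the cutoff, the component of the origin has at least two vertices, and at least three with positive probability. By monotone convergence, $b_i(\tau)>1$ for large $\tau$.

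Let $\pi_0$ and $\pi_2$ be the probabilities of zero and of at least two offspring in the two-generation process. Its extinction probability $s<1$ satisfies $s\le\pi_0+(1-\pi_0-\pi_2)s+\pi_2s^2$, so $s\le\pi_0/\pi_2$. As $\lambda_1,\lambda_2\to\infty$, we have $\pi_0\to0$ while $\pi_2$ stays bounded below.

(b) The component of the origin contains its neighbors and, with positive probability, further vertices. So $b_i>1$. It is dominated by a branching process with Poisson$(1)$ offspring, so it is finite.

In both cases, apply Theorem 3.1, Theorem 3.2(c) and Corollary 3.3. ∎

Finitely many Laplace–Beltrami eigenfunctions embed $\mathcal M$ [20]. The algorithm therefore converges to an embedding of the common manifold.

## 5. Conclusions

For graphs of bounded mean degree, a branching number decides whether AD recovers the common manifold. The threshold is low enough that two individually uninformative graphs can be fused into a consistent spectral embedding.

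The results have limits. We give no rate for the singular values, and we do not treat the spectrum when $\beta-1$ changes sign on $\mathcal M$. The impossibility statement concerns the unweighted graphs, not the full distance matrices. It remains to determine how $\kappa$ vanishes at the threshold. For more than two sensors, the branching calculation suggests the condition $\sum_i\mu_i/(1+\mu_i)>1$, which we have not proved.

## Appendix A. Proofs of Theorems 3.1 and 3.2

Lemmas A.2 and A.3 control small and large sets of samples. Together they show that a vector of low energy is close to a function on $\mathcal M$ (Lemma A.4). Lemma A.5 then identifies the limiting energy.

### A.1. The local limit

A sample *lies over* $B\subset\mathcal M$ if $x_v\in B$. Put $m=nr^d$, which grows like a positive power of $n$. The *intensity* of a set is its measure under $n\nu$. Positive constants $c,C$ may change from line to line.

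The *slab* $T_i(v,s)$ consists of the points of $\mathcal M\times\mathcal N_1\times\mathcal N_2$ whose image in sensor $i$ is within $sr_i$ of that of $v$. We have
$$n\min(r_1,r_2)^d\,r_1^{q_1}r_2^{q_2}=\lambda_1\lambda_2/m.\tag{A.1}$$
Hence, for bounded $s$, two slabs of different types overlap in intensity at most $C/m$. They are disjoint unless their centers are within $Cr$ in $\mathcal M$.

Call an event *overwhelming* if it fails with probability $O(n^{-a})$ for every $a$. We prove such bounds for a Poisson sample of intensity $n\nu$. That sample has exactly $n$ points with probability at least $cn^{-1/2}$. By conditioning and Borel–Cantelli, an overwhelming event almost surely holds for all large $n$ in the original model.

We use the Mecke formula [21] and the following consequence of [22, Proposition 3.1]. Suppose that adding a point changes a Poisson functional $F$ by at most $b$, and not at all outside a set of intensity at most $s$. Then
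$$\mathbb P(|F-\mathbb EF|>t)\le2e^{-t^2/(4b^2s)},\qquad 0<t\le bs.\tag{A.2}$$

Color each sample, and each vertex of the tree of sheets, independently *red* with probability $\eta$ and *white* otherwise. Let $G^\circ$ be the subgraph of $G$ induced by the white vertices.

We encode the sample as a network. Two samples with $d_i(v,w)\le3r_i$ are joined by a *bond*, labeled by $i$, by $d_i(v,w)/r_i$, and by $\xi(v,w)=(x_w-x_v)/r$. Each vertex is labeled by $x_v$ and its color. The tree of sheets is encoded in the same way, with the label $x$ at every vertex.

Write $[v]$ for the network rooted at $v$, with the local topology [17]. A *local statistic* is a bounded function of a bounded bond neighborhood of the root that is $\mathbb P_x$-almost everywhere continuous for every $x$. Ties have probability zero, so bounded functions of finite neighborhoods in $G_1\cup G_2$ are local statistics. By the Poisson tail bound, it is overwhelming that every sample has at most $\log^2n$ bonds.

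**Lemma A.1.** *Almost surely, whenever $z_n\to z$ in $\mathcal M$ along a subsequence,*
$$\frac1m\sum_v\Psi\Big(\frac{x_v-z_n}r,[v]\Big)\longrightarrow p(z)\int_{T_z\mathcal M}\mathbb E_z\Psi(s,[o])\,ds .$$
*This holds for every bounded $\Psi$ that vanishes for large $|s|$ and is almost everywhere continuous under the limiting measure.*

*Proof.* Add to the Poisson sample a root whose common coordinate tends to $z$, with nuisance coordinates drawn from $f_1,f_2$. Fix $R$. Reveal its two slabs of radius $3R$, then the slab of the other type around each sample found, and continue for $R$ rounds.

In rescaled normal coordinates, the samples in a slab of type $i$ converge to a Poisson process of intensity $\lambda_ip_i$. Given these images, their other nuisance coordinates are independent with densities $f_{3-i}(\cdot|x_v)$. Since $q_1,q_2\ge1$, with probability tending to one each new slab misses all earlier slabs of its type and contains no earlier sample except its center. Its overlap with each earlier slab of the other type has intensity $O(1/m)$. So the rooted network converges in law to $\mathbb P_z$. By Mecke's formula, the expectations of the sums converge as claimed.

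For concentration, take $\Psi=\psi(s)F([v])$, with $\psi$ Lipschitz and $F$ continuous of range $R$. Replace $F([v])$ by zero if a vertex within $R$ bonds of $v$ has more than $\log^2n$ bonds. With overwhelming probability this changes nothing.

An added point is bonded to at most $C\log^2n$ vertices having at most $\log^2n$ bonds, because its neighbors are covered by $C$ bond cliques. It therefore changes at most $C(\log n)^{2R+2}$ terms, and only a set of intensity $Cm$ matters. By (A.2), the normalized sum is within $1/\log n$ of its mean with overwhelming probability. A union bound makes this uniform over an $r^2$-net of centers, and the Lipschitz property extends it to all centers with an error $o(1)$. A countable convergence-determining family of pairs $(\psi,F)$ finishes the proof. ∎

By compactness, for fixed $s\ge1$ and large $n$, at most $Cs^dm$ samples lie over any ball of radius $sr$. Integrating over the center gives, for every local statistic $F$,
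$$\frac1n\sum_vF([v])\to\int\mathbb E_xF\,d\nu_{\mathcal M}.\tag{A.3}$$

Given $L$, the *children of type $i$* of $v$ are the white vertices other than $v$ that can be reached from $v$ along at most $L$ edges of $G_i$, through white vertices. If there are more than $L$, keep the $L$ nearest to $v$ in sensor $i$. They are determined by $T_i(v):=T_i(v,L+1)$.

Let $\tilde b_i(\tau)$ be their mean number in a sheet of intensity $\tau$, and define $\tilde\mu_i$ as in (2.2). These functions are continuous and positive, and $\tilde\mu_i\uparrow\mu_i$ as $L\uparrow\infty$ and $\eta\downarrow0$.

In Sections A.2–A.5 we assume $\beta>1$. By compactness, we may fix $L$ and $\eta>0$ with
$$\min_{\mathcal M}\tilde\mu_1\tilde\mu_2>1.\tag{A.4}$$
In the tree of sheets, the children of alternating types then form a uniformly supercritical branching process with bounded offspring. It survives with probability at least $c$, and grows exponentially on survival. In particular, $\theta\ge c$.

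### A.2. Sparse sets expand

A set of samples is *$\alpha$-sparse* if at most $\alpha m$ of its members lie over any ball of radius $r$.

**Lemma A.2.** *There are $\alpha,c_*>0$ such that, with overwhelming probability, every $G$-connected $\alpha$-sparse set $S$ with $|S|\ge\log^2n$ has at least $c_*|S|$ neighbors outside $S$.*

*Proof.* Below, $C$ does not depend on the small parameters $\alpha,\gamma,\eta'$.

*Step 1: few cycles.* Partition each $\mathcal S_i$ into the Voronoi cells of a maximal $r_i$-separated set. There are at most $Cn$ cells, each of intensity at most $C$. Call two cells of sensor $i$ adjacent if they are within distance $r_i$. Each cell has at most $C$ adjacent cells.

For a set $W$ of cells from both sensors, call its adjacency components *islands*. Let $J(W)$ be the multigraph on the islands with one edge for each sample whose two images both lie in cells of $W$.

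For a connected set $S$ of size $s$, let $W(S)$ consist of the cells of sensor $i$ that meet the image of $T_i(v)$, for $v\in S$ and $i=1,2$. Each such image is a ball and lies in one island. Hence $J(W(S))$ is connected. If $S$ is $\alpha$-sparse, then $W(S)$ has at most $Cs$ cells, and at most $C\alpha m$ of their centers lie over any ball of radius $r$. For a fixed $W$ with these two properties, (A.1) shows that the number of edges of $J(W)$ is Poisson with mean at most $C\alpha s$.

If $J(W)$ is connected, then $W$ has a spanning tree made of adjacencies and of the samples in a spanning tree of $J(W)$. There are at most $C^s$ shapes of rooted plane trees and $Cn$ root cells. Every other cell is either adjacent to its parent or is the second cell of a sample lying in its parent. In the multivariate Mecke formula, each cell thus contributes a factor at most $C$.

The remaining edges of $J(W)$ are counted by its cycle rank. By the Poisson tail bound, the probability that some such $W$ has $J(W)$ connected and of cycle rank at least $\gamma s$ is at most
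$$nC^s(C\alpha/\gamma)^{\gamma s}.$$
For $\alpha\le\alpha(\gamma)$ this is at most $ne^{-s}$. So the following event $\mathcal A$ is overwhelming: $J(W(S))$ has cycle rank at most $\gamma|S|$ for every connected $\alpha$-sparse $S$ with $|S|\ge\log^2n$.

*Step 2: most queries are fresh.* Color with a probability $\eta'\le\eta$, and explore the component $S$ of a sample $o$ in $G^\circ$. For each vertex $v$ found to be in $S$ and each $i$, the *query* $(v,i)$ reveals all samples in $T_i(v)$ with their colors.

If $v\in S\setminus\{o\}$ was first revealed by a query of type $3-j$, call $(v,j)$ its *primary* query. This query is *fresh* if $T_j(v)$ meets no earlier slab of type $j$ and contains no previously revealed sample except $v$. The children of a fresh query lie in $S$ and are first revealed by it. Different fresh queries therefore have different children.

Suppose $\mathcal A$ holds and $S$ is $\alpha$-sparse of size $s\ge\log^2n$. In an island containing no image of $o$, the first query $(v,j)$ must be primary. Otherwise the query that revealed $v$ would have been made earlier in the same island. Call $v$ the *founder* of the island. As an edge of $J(W(S))$, it joins that island to one queried earlier. The founders and $o$ thus form a spanning tree, and at most $\gamma s$ edges lie outside it.

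A founder's primary query $(v,j)$ meets no earlier slab of its type. It fails to be fresh only if its slab contains a previously revealed $w\ne v$. Such a $w$ was revealed by a query of type $3-j$, so it is an edge of $J(W(S))$. It is not $o$, and the only island it could have founded is this one. So it lies outside the spanning tree. Each edge has two ends, and therefore at most $3\gamma s$ primary queries are not fresh.

*Step 3: a large deviation.* Give the query $(v,j)$ the weight
$$h_j(v)=\tilde b_j\big(\lambda_jp_j(x_v,y_v^j)\big)\big/\sqrt{\tilde\mu_j(x_v)}\in[c,C],$$
where $\tilde b_j$ and $\tilde\mu_j$ are computed with $\eta$. For a fresh query, put
$$Y=\sum_{w\text{ child}}h_{3-j}(w)-h_j(v),\qquad |Y|\le C .$$
Each child contributes the weight of its own primary query. In the situation of Step 2, it follows that
$$\sum_{\text{fresh queries}}Y\le C\gamma s.\tag{A.5}$$

While the queried vertices form an $\alpha$-sparse set, (A.1) shows that the already revealed part of a fresh slab has intensity at most $C\alpha$. Given the past, the other samples in the slab are therefore within $C\alpha$ in total variation of an unconditioned Poisson process.

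Under that process, averaging over a child's other nuisance coordinate gives mean weight $\sqrt{\tilde\mu_{3-j}(x_v)}+o(1)$. Replacing $\eta$ by $\eta'$ only increases the number of children. By (A.4), for small $\alpha$ and large $n$,
$$\mathbb E[Y\mid\text{past}]\ge\big(\sqrt{\tilde\mu_1\tilde\mu_2(x_v)}-1\big)h_j(v)-C\alpha-o(1)\ge c_1>0 .$$

Once the exploration ends or ceases to be sparse, continue the sequence of $Y$'s with the constant $c_1$. By Azuma's inequality, the first $t$ terms sum to at most $c_1t/2$ with probability at most $e^{-ct}$.

Choose $\gamma$ small and then $\alpha$. By Step 2 and (A.5), such a deviation occurs for some $t\in[s/2,s]$. Summing over $o$ by Mecke's formula gives
$$\mathbb P(\mathcal A,\ G^\circ\text{ has an $\alpha$-sparse component of size }s)\le ne^{-c_2s},\tag{A.6}$$
with $c_2$ independent of $\eta'$.

*Step 4: closing the boundary.* Suppose the uncolored sample contains a connected $\alpha$-sparse set of size $s$ with fewer than $c_*s$ outside neighbors. Coloring makes it a component of $G^\circ$ with probability at least $(1-\eta')^s(\eta')^{c_*s}$. Choose $\eta'$ and then $c_*$ so that this exceeds $e^{-c_2s/2}$.

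The event $\mathcal A$ does not involve colors. By (A.6), the probability that $\mathcal A$ holds and such a set exists is at most $ne^{-c_2s/2}$. Sum over $s\ge\log^2n$. ∎

### A.3. Large sets are linked

For a function $u$ on the samples, define the local energy
$$e_K(u,z)^2=\frac1m\sum_{v\text{ over }B(z,Kr)}\ \sum_wQ(v,w)\big(u(w)-u(v)\big)^2 .$$

**Lemma A.3.** *Almost surely, for every $\varepsilon>0$ there is $K$ with the following property. For all $n\ge K$, all $z\in\mathcal M$ and all $u$, there is $t\in\mathbb R$ such that*
$$\#\{v\text{ over }B(z,5r):\ |\mathcal C(v)|\ge K,\ |u(v)-t|>Ke_K(u,z)\}\le\varepsilon m .$$

*Proof.* Adding a sample may delete nearest neighbor edges. We first find places where it cannot.

*Step 1: ports.* Let $k_i'=k_i$ if $k_i<\infty$, and $k_i'=1$ otherwise. A white sample $a$ is an *$i$-anchor* if exactly $k_i'$ other white samples lie within $3r_i$ of it in sensor $i$, and all of them lie within $r_i/10$. Together with $a$ they form its *group*, which has diameter at most $r_i/5$. Its *port* is
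$$\{(x,y)\in\mathcal S_i:\ d_{g_i}(x,x_a)\le r_i/4,\ \ r_i/3\le d_{\mathcal N_i}(y,y_a^i)\le r_i/2\}.$$
A point of the port is at distance strictly between $r_i/5$ and $r_i$ from each member of the group. It is farther than $r_i$ from all other white samples. So samples in ports of type $i$ affect no edge of $G_i$ between white samples.

Call a red sample *hidden* if both of its images lie in ports. Let $\mathcal F$ be generated by all the other samples. Then $G^\circ$ is $\mathcal F$-measurable. Given $\mathcal F$, the hidden samples form a Poisson process of intensity $\eta n\nu$ on a region determined by the white samples.

An $i$-anchor is *$\ell$-good* if every red sample within $3r_i$ of it in sensor $i$ is hidden, and its ball of radius $\ell$ in $G^\circ$ has at least $\ell^{d+1}$ vertices. This property is $\mathcal F$-measurable. The group of a good anchor is a clique of $G_i$.

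A hidden sample $w$ *links* a good $1$-anchor $a_1$ to a good $2$-anchor $a_2$ if, for $i=1,2$, its image lies in the port of $a_i$ and no other hidden sample is within $r_i$ of it in sensor $i$. Its nearest neighbor in sensor $i$ then belongs to the group of $a_i$. Thus $w$ is within graph distance $2$ of both anchors.

*Step 2: many links.* Fix a small $\delta>0$. Call the balls of radius $\delta r$ centered on a maximal $\delta r/4$-separated subset of $\mathcal M$ *small balls*. If $a_1,a_2$ lie over one small ball, the projections of their ports to $\mathcal M$ overlap in a ball of radius $\delta\min(r_1,r_2)$. By (A.1), the points with images in both ports have intensity at least $c/m$.

A point lies in at most $k_i'+1$ ports of type $i$, and the isolation condition has probability at least $c$. Let $X_i$ be an $\mathcal F$-measurable set of at least $\gamma m$ good $i$-anchors over the small ball. The conditional mean number of samples linking $X_1$ to $X_2$ is then at least $2c_3\gamma^2m$, for some $c_3>0$.

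Linking samples are $r_i$-separated in each sensor. Adding a hidden sample therefore changes their number by at most $C$, and only a set of intensity $Cm$ matters. By (A.2), there are at least $c_3\gamma^2m$ links, except with probability $2e^{-c\gamma^4m}$.

Among the good anchors over the small ball, choose a maximal set of *representatives* at mutual $G^\circ$-distance greater than $2\ell$. Their $\ell$-balls are disjoint and lie over a ball of radius $C\ell r$. With overwhelming probability that ball carries at most $C\ell^dm$ white samples, so there are at most $Cm/\ell$ representatives. Assign each good anchor to a representative within distance $2\ell$. This divides the good anchors into $\mathcal F$-measurable classes.

There are at most $4^{Cm/\ell}$ pairs of unions of classes. For $\ell\ge\ell(\gamma)$, a union bound makes the following event overwhelming.

> $(*)$ Over every small ball, if $X_i$ is the set of good $i$-anchors in a union of classes and $|X_1|,|X_2|\ge\gamma m$, then at least $c_3\gamma^2m$ samples link $X_1$ to $X_2$.

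We may assume that $(*)$ holds eventually for each rational $\gamma>0$ and each $\ell\ge\ell(\gamma)$.

*Step 3: anchors are plentiful.* In the tree of sheets, call an $i$-anchor *fertile* if no red vertex lies within distance $3$ of it in its sheet of type $i$, and its $G^\circ$-ball of radius $\ell$ has at least $\ell^{d+1}$ vertices for all large $\ell$.

When a sheet of type $i$ is grown at a vertex, that vertex is a fertile $i$-anchor with probability at least $c$, whatever the earlier sheets are. It suffices that the vertex is white, that the sheet has the required local configuration, and that another member of the group starts a surviving process of children. An infinite component almost surely has vertices in every generation. By Lévy's zero–one law, it almost surely contains a fertile anchor.

The assertion of the lemma weakens as $K$ increases. By compactness, it suffices to find $K$ that works eventually along any given sequence $z_n\to z$.

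Choose $R\ge1$ such that, outside $\mathbb P_z$-probability $\varepsilon$, either $|\mathcal C(o)|<R$ or a fertile anchor lies within graph distance $R$ of $o$. Choose $\Delta$ such that, outside probability $\varepsilon$, all degrees within distance $R$ of $o$ are at most $\Delta$. For each sufficiently large $\ell$, and then for large $n$, Lemma A.1 gives:

1. Every ball of radius $\delta r/2$ within distance $CRr$ of $z_n$ carries at least $c_4m$ good anchors of each type, where $c_4>0$ does not depend on $\ell$.
2. Among the samples over $B(z_n,5r)$ with $|\mathcal C(v)|\ge R$, all but $C\varepsilon m$ have a good anchor, and no vertex of degree above $\Delta$, within graph distance $R$.

Fix a rational $\gamma<c_4/10$ with $(\Delta+1)^RR^d\gamma\le\varepsilon$. Then fix such an $\ell\ge\max(R,\ell(\gamma))$.

*Step 4: comparing values.* Write $e=K'e_{K'}(u,z_n)$. Call $v$ *calm* if $|u(w)-u(v)|\le e$ for all $w$ within graph distance $2\ell+2$ of $v$. We claim that, for $K'$ large and independent of $u$, fewer than $\min(\gamma,c_3\gamma^2)m$ samples over $B(z_n,CRr)$ are not calm.

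By Lemma A.1, for large $\Delta'$ only an arbitrarily small fraction of these samples have a vertex of degree above $\Delta'$ within that distance. For the others, (2.1) and Cauchy–Schwarz along paths give
$$\sum_v\max_w|u(w)-u(v)|^2\le C(\ell,\Delta')\,m\,e_{K'}(u,z_n)^2 .$$
Markov's inequality proves the claim.

Fix a small ball in this region. For a good anchor $a$ over it, let $\tilde u(a)$ be the value of $u$ at its representative. Let $t_i^-\le t_i^+$ be the $\lceil\gamma m\rceil$-th smallest and largest values of $\tilde u$ on good $i$-anchors.

By $(*)$, some calm sample links a $1$-anchor with $\tilde u\ge t_1^+$ to a $2$-anchor with $\tilde u\le t_2^-$. Hence $t_1^+\le t_2^-+2e$. Likewise $t_2^+\le t_1^-+2e$. All four numbers are thus within $4e$ of $t_1^-$. So all but $5\gamma m$ good anchors over the small ball satisfy $|u-t_1^-|\le5e$.

The region is covered by $CR^d$ small balls. Any two are joined by a chain in which consecutive balls share a ball of radius $\delta r/2$. By property 1, each such overlap contains an anchor that is exceptional for neither ball. Hence there is a single $t$ with $|u-t|\le CR^de$ at all but $CR^d\gamma m$ good anchors of the region.

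Each anchor is within distance $R$ of at most $(\Delta+1)^R$ of the nonexceptional samples in property 2. Discard these samples for the exceptional anchors, and discard those that are not calm. We obtain $|u(v)-t|\le CR^de$ with at most $C\varepsilon m$ exceptions. Take $K=CR^dK'$ and rescale $\varepsilon$. ∎

Apply the lemma to a function that is constant on components and takes distinct values on them. Its energy is zero. So all but $\varepsilon m$ samples over $B(z,5r)$ with $|\mathcal C(v)|\ge K$ lie in one component. Since $\theta\ge c$, for small $\varepsilon$ this component has at least $cm$ vertices and lies in $\mathcal C_n$.

Thus $1_{\mathcal C_n}$ is approximated over every ball by the local statistic $1\{|\mathcal C(v)|\ge K\}$, with $K$ arbitrarily large. We conclude:

> $(**)$ Lemma A.1 and (A.3) remain true with sums restricted to $\mathcal C_n$ and expectations restricted to $\mathcal I$.

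In particular, for large $n$, every ball of radius $r$ carries at least $c_0m$ samples of $\mathcal C_n$, where $c_0>0$.

### A.4. Removing the nuisance

From now on, fix a realization for which the preceding statements hold. Constants may depend on it. For $u:\mathcal C_n\to\mathbb R$, extended by zero, put $\nabla u(v,w)=u(w)-u(v)$ and
$$\mathcal E_n(u)=\frac{\|u\|_n^2-\|Pu\|_n^2}{r^2}=\frac1{2nr^2}\sum_{v,w}Q(v,w)\,\nabla u(v,w)^2 .$$

**Lemma A.4.** *For large $n$, one can assign to every $u$ a smooth function $\bar u$ on $\mathcal M$ such that*
$$\int|d\bar u|^2\le C\mathcal E_n(u),\qquad \|u-\bar u\|_n^2\le Cr^2(\log n)^{14}\,\mathcal E_n(u).\tag{A.7}$$
*If $\mathcal E_n(u_n)$ is bounded, then*
$$\lim_{T\to\infty}\limsup_n\ \frac1n\#\{v\in\mathcal C_n:|u_n(v)-\bar u_n(x_v)|>Tr\}=0.\tag{A.8}$$

*Proof.* Let $Z$ be a maximal $r$-separated subset of $\mathcal M$. Take a smooth partition of unity $(\psi_z)_{z\in Z}$ supported in the balls $B_z=B(z,2r)$, with first and second derivatives of orders $r^{-1}$ and $r^{-2}$. Let $t_z$ be a median of $u$ on the samples of $\mathcal C_n$ over $B(z,r)$, and set $\bar u=\sum_zt_z\psi_z$.

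For $\varepsilon<c_0/2$, take $K$ from Lemma A.3 and put $e_z=Ke_K(u,z)$. Every median that contributes to $\bar u$ on $B_z$ is within $e_z$ of the number $t$ given by that lemma. Hence
$$r|d\bar u|+r^2|\operatorname{Hess}\bar u|\le Ce_z\ \text{ on }B_z,\qquad \sum_zr^de_z^2\le C_Kr^2\mathcal E_n(u),\tag{A.9}$$
where the second bound follows from bounded overlap. Also,
$$\#\{v\in\mathcal C_n\text{ over }B_z:|u(v)-\bar u(x_v)|>2e_z\}\le\varepsilon m.\tag{A.10}$$

The first part of (A.7) follows from (A.9). Treating the balls with $2e_z>Tr$ separately bounds the fraction in (A.8) by $C\varepsilon+C_K\mathcal E_n(u_n)/T^2$. Since $\bar u$ does not depend on $\varepsilon$, this proves (A.8).

For the remaining bound, put $b=2\sum_ze_z\psi_z$ and $h=(|u-\bar u|-b)_+$ on $\mathcal C_n$. By (A.10), the support of $h$ is $C\varepsilon$-sparse. Fix $\varepsilon$ with $C\varepsilon\le\alpha$.

Every subset $S$ of this support has at least $|S|/\log^2n$ outgoing edges. Indeed, each connected piece with fewer than $\log^2n$ vertices has an outgoing edge by the definition of $\mathcal C_n$, and Lemma A.2 covers the larger pieces. Apply this to the level sets of $h^2$. As all degrees are at most $\log^2n$,
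$$\sum h^2\le\log^2n\sum_{\text{edges}}|\nabla(h^2)|\le\log^2n\Big(\sum_{\text{edges}}|\nabla h|^2\Big)^{1/2}\Big(2\log^2n\sum h^2\Big)^{1/2}.$$
We have $|\nabla h|\le|\nabla u|+|\nabla\bar u|+|\nabla b|$. By (2.1) and (A.9),
$$\sum_{\text{edges}}|\nabla h|^2\le C(\log n)^8nr^2\mathcal E_n(u).$$
Therefore $\|h\|_n^2\le Cr^2(\log n)^{14}\mathcal E_n(u)$. Finally, $\|b\|_n^2\le Cr^2\mathcal E_n(u)$ and $|u-\bar u|\le h+b$. ∎

### A.5. The limiting energy

Colors are no longer needed. For functions of pairs of vertices, define
$$\langle F,F'\rangle_n=\frac1{2n}\sum_{v\in\mathcal C_n}\sum_wQ(v,w)FF',\qquad
\langle F,F'\rangle=\frac12\int\mathbb E_x\Big[1_{\mathcal I}\sum_wQ(o,w)FF'\Big]d\nu_{\mathcal M}.$$
Let $\mathcal H$ be the $L^2$ space of the second product. Local statistics of pairs are dense in $\mathcal H$, and by $(**)$ their products converge. The limiting measure is symmetric in the two vertices, because the finite ones are. So $\nabla$ is bounded from $L^2$ functions of the root into $\mathcal H$.

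Let $\mathcal G\subset\mathcal H$ be the closure of the gradients of local statistics. All vertices of a limiting network carry the same $x$. In (2.3) we may therefore choose $\chi$ separately for each $x$, measurably from a countable dense family. This gives
$$\mathcal E(\varphi)=\operatorname{dist}_{\mathcal H}\big(d\varphi(\xi),\mathcal G\big)^2.\tag{A.11}$$

If $\langle F_n,F_n\rangle_n$ is bounded, a diagonal argument and the Riesz theorem give a subsequence and an $F\in\mathcal H$ with $\langle F_n,J\rangle_n\to\langle F,J\rangle$ for all local statistics $J$. We call $F$ a *two-scale limit*. It satisfies $\|F\|^2\le\liminf\langle F_n,F_n\rangle_n$. The same applies to functions of one vertex.

Write $u_n\to u\in L^2(\mathcal M)$ if for every $\varepsilon>0$ there is a continuous $\varphi$ with $\|u-\varphi\|_{L^2}<\varepsilon$ and $\limsup\|u_n-\varphi\|_n<\varepsilon$. By $(**)$, inner products then converge to those of $L^2(\theta\nu_{\mathcal M})$. If $u$ is continuous, then $\|u_n-u\|_n\to0$.

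**Lemma A.5.** *(a) Let $\varphi$ be smooth and $\chi$ a local statistic. Then $u_n(v)=\varphi(x_v)+r\chi([v])$ satisfies $u_n\to\varphi$ and $\mathcal E_n(u_n)\to\|d\varphi(\xi)+\nabla\chi\|^2$.*

*(b) If $\|u_n\|_n^2+\mathcal E_n(u_n)$ is bounded, then $u_n\to u\in H^1(\mathcal M)$ along a subsequence, and*
$$\int|du|^2\le C\liminf\mathcal E_n(u_n),\qquad \mathcal E(u)\le\liminf\mathcal E_n(u_n).$$

*Proof.* (a) Uniformly on the support of $Q$, we have $\nabla u_n/r=d\varphi(\xi)+\nabla\chi+o(1)$. Apply $(**)$.

(b) Each $B_z$ carries between $c_0m$ and $Cm$ samples of $\mathcal C_n$. With (A.9), this gives, for continuous $\varphi$,
$$\|\bar u_n\|_{L^2}\le C\|\bar u_n\|_n+o(1),\qquad\|\bar u_n-\varphi\|_n\le C\|\bar u_n-\varphi\|_{L^2}+o(1).$$
By (A.7) and Rellich's theorem, a subsequence of $\bar u_n$ converges to some $u$, weakly in $H^1$ and strongly in $L^2$. Then $u_n\to u$, and the first inequality holds.

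Write $u_n=\bar u_n+r\chi_n$. We identify the two-scale limits of both parts of $\nabla u_n/r$.

*The smooth part.* Fix a local statistic $J$ of pairs, and let
$$V(x)=\tfrac12\,\mathbb E_x\Big[1_{\mathcal I}\sum_wQ(o,w)J(o,w)\,\xi(o,w)\Big].$$
This vector field is continuous, because the convergence in $(**)$ holds along every sequence $z_n\to z$.

By (A.9), $d\bar u_n=\sum_z\psi_z\,d\bar u_n=\sum_z(e_z/r)\,\omega_z$. Each one-form $\omega_z$ is supported in $B_z$, bounded by $C$, and $C/r$-Lipschitz. We claim that, uniformly over such forms $\omega$,
$$\Big\langle\frac1r\int_{[x_v,x_w]}\omega,\ J\Big\rangle_n=\int\omega(V)\,d\nu_{\mathcal M}+o(r^d),\tag{A.12}$$
where the line integral is along the short geodesic.

By Arzelà–Ascoli, it suffices to check sequences whose centers converge to some $z$ and whose rescaled forms converge uniformly to some $\hat\omega$. By $(**)$, the left side divided by $r^d$ tends to
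$$\frac{p(z)}2\,\mathbb E_z\Big[1_{\mathcal I}\sum_wQJ\int_{T_z\mathcal M}\int_0^1\hat\omega_{s+t\xi}(\xi)\,dt\,ds\Big]=p(z)\int_{T_z\mathcal M}\hat\omega_s(V(z))\,ds .$$
The right side divided by $r^d$ has the same limit, which proves (A.12).

By Cauchy–Schwarz, $\sum_zr^de_z/r$ is bounded. Summing (A.12) therefore gives
$$\langle\nabla\bar u_n/r,J\rangle_n=\int d\bar u_n(V)\,d\nu_{\mathcal M}+o(1)\longrightarrow\langle du(\xi),J\rangle .$$

*The remainder.* By (A.9), $\langle\nabla\chi_n,\nabla\chi_n\rangle_n$ is bounded. Let $F$ be a two-scale limit of $\nabla\chi_n$. For each integer $T$, let $\chi_n^T$ be the truncation of $\chi_n$ to $[-T,T]$, with two-scale limit $\chi^T$ along a common subsequence.

Summation by parts gives
$$\langle\nabla\chi_n^T,J\rangle_n=\frac1n\sum_{v\in\mathcal C_n}\chi_n^T(v)\cdot\frac12\sum_wQ(v,w)\big(J(w,v)-J(v,w)\big).$$
The last factor is a local statistic, so this tends to $\langle\nabla\chi^T,J\rangle$. Thus $\nabla\chi^T\in\mathcal G$ is the two-scale limit of $\nabla\chi_n^T$, and its norm is bounded uniformly in $T$.

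Moreover, $|\nabla(\chi_n-\chi_n^T)|\le|\nabla\chi_n|$, and the left side vanishes unless $|\chi_n|>T$ at one of the two vertices. Since $Q$ is symmetric and stochastic, Cauchy–Schwarz and (A.8) give $\langle F-\nabla\chi^T,J\rangle\to0$ as $T\to\infty$. Hence $F$ is a weak limit of elements of $\mathcal G$, so $F\in\mathcal G$.

The two-scale limit of $\nabla u_n/r$ is $du(\xi)+F$. By (A.11), its squared norm is at least $\mathcal E(u)$. ∎

**Proof of Theorem 3.1.** If $\mathcal E_n(u)=0$, then (A.7) makes $u$ constant on $\mathcal C_n$. So $\mathcal C_n$ is connected, and $(**)$ gives its size. This proves (a). Part (b) is (A.7).

Taking $\chi=0$ in (2.3) shows that $A$ is bounded. Apply Lemma A.5(b) to the sequences of Lemma A.5(a), and minimize over $\chi$. This gives $\int|d\varphi|^2\le C\mathcal E(\varphi)$ for all smooth $\varphi$. Testing with $t^{-1}\zeta\sin(t\phi)$, for smooth $\zeta,\phi$ and $t\to\infty$, gives uniform positivity of $A$ almost everywhere. The spectrum of $\mathcal L$ is therefore discrete, and its eigenfunctions are continuous by the De Giorgi–Nash–Moser theorem.

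The numbers $\Lambda_j^n=(1-\sigma_j^2)/r^2$ are the eigenvalues of $\mathcal E_n$ relative to $\|\cdot\|_n^2$. Choose smooth functions $\phi_0,\dots,\phi_j$ whose span nearly attains the min–max value $\Lambda_j$. Choose local statistics $\chi_l$ such that $d\phi_l(\xi)+\nabla\chi_l$ is close to the projection of $d\phi_l(\xi)$ onto $\mathcal G^\perp$. Projection is linear, so Lemma A.5(a), applied to the span of the vectors $\phi_l+r\chi_l$, gives $\limsup\Lambda_j^n\le\Lambda_j$.

By Lemma A.5(b) and a diagonal argument, every subsequence has a further subsequence along which $u_j^n\to\varphi_j$ for all $j$. The limits are orthonormal, and
$$\mathcal E(\varphi_j)\le\liminf\Lambda_j^n\le\limsup\Lambda_j^n\le\Lambda_j .$$
By induction, $\varphi_j$ is orthogonal to the first $j$ eigenfunctions, so $\mathcal E(\varphi_j)\ge\Lambda_j$. Equality holds throughout, and $\varphi_j$ is an eigenfunction. This proves (c). ∎

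### A.6. The remaining statements

**Proof of Theorem 3.2.** (a) The function $\beta$ is an increasing limit of continuous functions, so $\{\beta\le1\}$ is closed. By (A.3), for every $K$, the upper limit of the fraction in question is at most
$$\int_{\{\beta\le1\}}\mathbb P_x(|\mathcal C(o)|\ge K)\,d\nu_{\mathcal M}.$$
This tends to $0$ as $K\to\infty$, since $\theta=0$ on that set.

(b) Define the *type* of a sample as the isomorphism class of its rooted component, with edges marked by sensor. In the limit, all types are finite and their law does not depend on $x$. Outside an event of arbitrarily small probability, labels $1$ and $2$ therefore lie in different components, and their types $\tau_1,\tau_2$ belong to a fixed finite list of types with positive limiting probability.

Condition on the labeled graphs and on the unordered set of samples. By exchangeability, the labeling is uniform among those that produce the observed graphs. The automorphisms of the pair of graphs act transitively on the pairs of samples that have types $(\tau_1,\tau_2)$ and lie in different components. So the samples labeled $1$ and $2$ are uniformly distributed over those pairs.

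By (A.3), the common coordinates of the samples of each listed type have empirical law tending to $\nu_{\mathcal M}$. Pairs within one component form a fraction $O(1/n)$. The conditional expectation of $\phi(x_1,x_2)$ thus converges in $L^1$ to the right side of (3.1). Averaging over the unordered set of samples proves the claim.

(c) Repeat the argument with the components of $G_i$. ∎

**Proof of Corollary 3.3.** If $g_1=g_2$ or $q_2>q_1$, every sheet with $\rho_i>0$ carries the metric $g_2$. Applying a $g_2$-orthogonal map to the $T_x\mathcal M$-coordinates of these sheets preserves $\mathbb P_x$ and rotates $\xi$. By (2.3), $A_x$ is invariant under this orthogonal group, so it is a multiple of $g_2^{-1}$. In the homogeneous model, neither this multiple nor $\theta$ depends on $x$. Both are positive by Theorem 3.1, and $\kappa$ is their ratio. ∎
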